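\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Second order bundle algorithms for nonsmooth hyperbolic optimization problems with inequality constraints:\\ Derivation and oracle complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second order bundle method sees a nonsmooth function only through values, subgradients, and Hessians at the points where these exist. We show that this information removes the dimension $n$ from the oracle complexity of convex problems whose objective function and constraint have hyperbolic epigraphs of total degree $m$. With an exact oracle and exact real arithmetic, a randomized algorithm finds a strictly feasible $\eps$-solution in $O(m^{7/2}\log(m/(\sigma\eps)))$ calls, where $\sigma$ is the normalized Slater margin. A second randomized algorithm accepts Hessians that are wrong by a constant factor, and values and subgradients of finite precision. If the irreducible pieces have bounded degree, its number of calls is polynomial in $m$ and $\log(n/(\sigma\eps))$. Neither algorithm is given the defining polynomials. Without Hessians, almost $n$ calls are known to be necessary even for quadratic functions.
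\end{abstract}

\section{Introduction}
We consider the optimization problem
\begin{equation}\label{P}
\begin{split}
&\min f(x)\\
&\text{ s.t. }F(x)\le0,\quad |x|\le1,
\end{split}
\end{equation}
where $f,F:\R^n\to\R$ may have kinks. Several constraints are merged into $F$ by taking their maximum. Both functions are hidden in a black box which returns, at any point, the value, one subgradient and a symmetric matrix. The matrix is the Hessian, or an approximation of it, if the Hessian exists, and it is arbitrary otherwise. This is the oracle of Fendl and Schichl \cite{FS1,FS2}.

It is not obvious that the matrix is of any use far from a solution. A Hessian at a smooth point does not see a polyhedral kink, however close. Near other kinks it becomes arbitrarily large. The question behind second order bundle methods is therefore whether such Hessians can reduce the \emph{total} number of oracle calls, from a remote starting point and with null steps included. We answer it for hyperbolic problems, a class which contains linear, convex quadratically constrained, second order cone and semidefinite programs, and whose members need not be maxima of finitely many smooth functions.

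\medskip\noindent\textbf{Bundle algorithms}.
Hessians are aggregated along with the subgradients in the bundle-Newton method of Luk\v{s}an and Vl\v{c}ek \cite{LV}, which is superlinearly convergent on smooth, strongly convex functions. Fendl and Schichl \cite{FS1} add nonsmooth constraints and prove a convergence theorem, without a rate, under assumptions on the generated multipliers and step sizes. The $\mathcal{VU}$-algorithm of Mifflin and Sagastiz\'abal \cite{MS} and the higher order cutting plane methods of Gebken and Ulbrich \cite{GU1,GU2} achieve superlinear convergence of the serious steps near suitable minimizers. Lewis and Wylie \cite{LW} prove local quadratic convergence for nondegenerate finite maxima. Second order spectral bundle methods, such as that of Noll and Apkarian \cite{NA}, use the underlying matrices. The global linear rate of Lin and Zhang \cite{LZ} for a first order bundle method concerns piecewise smooth functions and depends polynomially on a condition number.

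In this paper $f$ and $F$ are \emph{rigid}: they are convex, and their epigraphs are affine sections of hyperbolicity cones. Let $m$ bound the sum of the two degrees, let the functions be scaled as in Assumption \ref{A}, and let $F(0)\le-\sigma$. We obtain the following results, without any assumption on growth, uniqueness or strict complementarity.
\begin{enumerate}
\item With an exact oracle, a randomized algorithm finds a strictly feasible $\eps$-solution in
$O(m^{7/2}\log(m/(\sigma\eps)))$ calls (Theorem \ref{T1}). Neither $n$ nor a curvature bound occurs.
\item Suppose that the Hessians are correct only up to a factor $\theta$, and that the other data have $O(m^2L)$ correct digits, where $L=\log(4nm\theta/(\sigma\eps))$. Then a randomized bundle algorithm needs $\theta(mL)^{O(d^2)}$ calls, where $d$ bounds the degrees of the irreducible pieces (Theorem \ref{T2}).
\item For Lipschitz problems that become rigid after adding a multiple of $|x|^2$, such as those with bilinear matrix inequalities, the exact oracle yields a point close to an approximate Fritz John point. The number of calls is of order $\eps^{-2}\log(1/\eps)$ and independent of $n$ (Corollary \ref{C}).
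\end{enumerate}
Randomization and a polynomial dependence on $m$ cannot be avoided (Proposition \ref{LB}).

\medskip\noindent\textbf{Other algorithms for nonsmooth optimization}.
Subgradient methods need $O(\eps^{-2})$ calls and cutting plane methods $O(n\log(1/\eps))$ calls \cite{NY}. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} show that, up to logarithmic factors, $n$ gradients are necessary to minimize a convex quadratic function to an accuracy polynomially small in $n$, even with randomization. For bounded degree and this accuracy, Theorem \ref{T1} thus replaces almost $n$ calls by $O(\log n)$. For weakly convex problems, Jia and Grimmer \cite{JG} obtain Fritz John points with $O(\eps^{-4})$ subgradients, and Davis et al.\ \cite{DDLPY} obtain Goldstein stationary points in the unconstrained case with $\widetilde O(n\eps^{-2})$ calls.

The interior point methods of G\"uler \cite{Gu} and of Karimi and Tun\c{c}el \cite{KTu}, as well as the accelerated method of Renegar \cite{Re}, evaluate derivatives of the hyperbolic polynomial, which our oracle does not provide. Our first algorithm recovers them from plane sections. This use of plane sections goes back to the black box factorization of Kaltofen and Trager \cite{KT}. The outer loop of our second algorithm follows the projective idea of Karmarkar \cite{Ka}, and its null steps are related to the rescaled perceptron methods of \cite{DV,BFV}. Its new ingredients are two estimates for the curvature of hyperbolic boundaries (Propositions \ref{large} and \ref{flat}).

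\begin{remark}
Our results count oracle calls, and they concern two new algorithms, not the algorithm of \cite{FS1}. The first one interpolates on very short arcs and depends on exact real arithmetic. The second shows that the gain survives inexact data, but its bound is polynomial only for fixed $d$. Both are of interest when $n$ is much larger than $m$. For an affine pencil of $m\times m$ matrices, which has only $O(m^2)$ independent variables, they do not improve on cutting planes.
\end{remark}

Section \ref{S2} collects the facts on hyperbolic polynomials and barriers that we need. The algorithms and the line search are derived in Section \ref{S3}, and the complexity bounds are proved in Section \ref{S4}.

We write $|\cdot|$ for the Euclidean and the spectral norm, $B(x,r)$ for a closed ball, and $Q[v]:=v^TQv$. All constants in $O(\cdot)$ are absolute.

\section{Optimization theory}\label{S2}
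\subsection{Rigid functions}
A real polynomial $p$ has the \emph{real zero property} at $w$ if $p(w)\ne0$ and $s\mapsto p(w+sv)$ has only real zeros for every real $v$. Equivalently, its homogenization is hyperbolic in the direction $(1,w)$.

\begin{theorem}\label{facts}
Let $p$ have degree $k$ and the real zero property at $w$. Let $\Omega_p$ be the component of $\{p\neq0\}$ that contains $w$.
\begin{enumerate}
\item[(a)] $\Omega_p$ is convex, and $p$ has the real zero property at each of its points.
\item[(b)] $-\log|p|$ is a $k$-self-concordant barrier for $\Omega_p$, possibly with a singular Hessian.
\item[(c)] For any $y,v$ there are real symmetric $k\times k$ matrices $Y,V$ with
\[p(w+sy+s'v)=p(w)\det(I-sY-s'V).\]
\end{enumerate}
\end{theorem}
\begin{proof}
See G{\aa}rding \cite{Ga}, G\"uler \cite{Gu}, and Helton and Vinnikov \cite{HV} (cf.\ \cite{LPR}), respectively.
\end{proof}

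\begin{definition}
A convex function $h:\R^n\to\R$ is \textbf{rigid of degree at most $k$} if some polynomial $p(x,t)$ of degree at most $k$ vanishes on the graph of $h$ and has the real zero property at every $(x,t)$ with $t>h(x)$. We take $p$ squarefree and call its irreducible real factors the \textbf{sheets} of $h$.
\end{definition}

For a sheet $q$, the set $\Omega_q$ is open, convex and contains $\{t>h(x)\}$. Hence it is invariant under increasing $t$.

\begin{proposition}\label{calc}
Adding an affine function preserves rigidity and the degree. A maximum of rigid functions is rigid, and the degree bounds add up. Furthermore, let $P$ be a hyperbolic form of degree $k$ in the direction $e$, and let $\lambda_{\max}(z)$ be the largest zero of $t\mapsto P(te-z)$. If $A$ is a quadratic map whose homogeneous quadratic part $A_2$ takes values in the closed hyperbolicity cone, then $\lambda_{\max}\circ A$ is rigid of degree at most $2k$, and at most $k$ if $A_2=0$.
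\end{proposition}
\begin{proof}
For the first two claims, change coordinates and multiply the polynomials. The function $\lambda_{\max}$ is convex and monotone with respect to the cone \cite{Ga}, so $\lambda_{\max}\circ A$ is convex. On a line through a point above its graph, $P(te-A(x))$ has the form $P(a+sb-s^2A_2(v))$ with $a$ in the open cone. For nonreal $s$, the imaginary part of $a/s+b-sA_2(v)$ is a nonzero multiple of $a/|s|^2+A_2(v)$. This vector lies in the open cone and is therefore a direction of hyperbolicity. So $s$ is not a zero.
\end{proof}

\begin{example}\label{ex}
The following degree bounds do not depend on $n$ or $l$:
\begin{itemize}
\item $2k$ for a maximum of $k$ convex quadratics or functions $|Ax-b|+c^Tx$;
\item $2k$ for the spectral norm of an affine $k\times l$ matrix function;
\item $4$ for the worst case $\max_{|u|\le1}\bigl(q_0+\sum_{i=1}^lu_iq_i\bigr)$ of a family of convex quadratics;
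\item $k$ for $\lambda_{\max}$ of the $k$th elementary symmetric polynomial in $l$ affine functions.
\end{itemize}
If $A$ is an arbitrary quadratic map, then $\lambda_{\max}\circ A$ is in general nonconvex. But $\lambda_{\max}\circ A+\rho|\cdot|^2$ is rigid of degree at most $2k$ for all large $\rho$.
\end{example}

\begin{assumption}\label{A}
The functions $f,F$ are rigid with degrees adding up to at most $m$, and all their sheets have degree at most $d$, where $2\le d\le m$. Moreover, $|f|,|F|\le1$ on $B(0,4)$ and $F(0)\le-\sigma<0$. The numbers $m,d,\sigma$ are known.
\end{assumption}

The bounds on $f$ and $F$ are a matter of scaling. We denote the optimal value of \eqref{P} by $f^*$, fix $\eps\in(0,1]$, and put $\delta:=\sigma\eps/6$. A \emph{strictly feasible $\eps$-solution} is a point with $F(x)<0$, $|x|<1$ and $f(x)\le f^*+\eps$.

\begin{definition}
Let $\theta\ge1$ and $\zeta\ge0$. One call of a \textbf{$(\theta,\zeta)$-oracle} at $x$ returns, for $h=f$ and $h=F$, a number within $\zeta$ of $h(x)$, a vector within $\zeta$ of $\partial h(x)$, and a symmetric matrix $G$. If $\nabla^2h(x)$ exists, then
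\[\nabla^2h(x)\preceq G\preceq\theta\nabla^2h(x)+\zeta I.\]
Otherwise $G$ is arbitrary, and the caller is not told which case occurs. The oracle is \textbf{exact} if $(\theta,\zeta)=(1,0)$.
\end{definition}

\subsection{Path following \& polynomial inequalities}
\begin{proposition}\label{path}
Let $\Phi$ be a $\nu$-self-concordant barrier for an open convex set $\mathcal W$ of points $(x,t)$. Suppose that $\mathcal W$ has diameter at most $5$ and contains a known ball of radius $r\le1$. Then a point of $\mathcal W$ with $t\le\inf_{\mathcal W}t+\delta$ can be found with $O(\sqrt\nu\log(\nu/(r\delta)))$ evaluations of $\nabla\Phi$ and $\nabla^2\Phi$. Each evaluation point has a density, conditionally on the past.
\end{proposition}
\begin{proof}
We perturb the short step method and use the standard estimates of \cite[Chapter 4]{Ne}. Let $\|\cdot\|_w$ be the local norm and $\lambda:=\|\ell+\nabla\Phi(w)\|_w^*$ for a linear form $\ell$. Suppose $\lambda\le1/9$. Multiplying $\ell$ by $1\pm1/(20\sqrt\nu)$ gives $\lambda\le1/6$, and a Newton step then gives $\lambda\le1/25$. Add a uniformly random vector of length at most $1/50$ in the old local norm. Its length in the new one is at most $u=0.024$. Afterwards $\lambda\le(1/25+u/(1-u))/(1-u)<1/14$.

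Start at a random point $w^0$ of the concentric ball of radius $r/2$, with $\ell=-\nabla\Phi(w^0)$. Then $\lambda=0$ and $|\ell|\le2\nu/r$. We always have $\|\ell\|_w^*\le5|\ell|$. Decrease $\ell$ until $\|\ell\|^*_w\le1/60$. Replace it by the form $\gamma t$ of dual norm $1/60$, so that $\gamma\ge1/300$ and $\lambda\le1/9$. Finally increase $\gamma$ to $2\nu/\delta$. The remaining error in $t$ is at most $2\nu/\gamma$.
\end{proof}

\begin{proposition}\label{poly}
Let $\pi\ne0$ be a real polynomial of degree at most $k$, where $k\geq1$, and let $0<\beta\le1$.
\begin{enumerate}
\item[(a)] Let $B\subset\R^n$ be a ball of radius $r$ and $M:=\max_B|\pi|$. Then $|\nabla\pi|\le k^2M/r$ on $B$. A uniformly random point of $B$ satisfies $|\pi|>(\beta/(4n))^kM$ with probability at least $1-\beta$.
\item[(b)] Let $\pi$ be univariate and $\tau$ uniform in $[-a,a]$. With probability at least $1-k\beta$, all complex zeros $\tau_j$ satisfy $|\tau-\tau_j|\ge\max(\beta a,\beta|\tau_j|/2)$.
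\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) consists of the inequality of Kellogg \cite{Ke} and the inequality $M\le(4n\operatorname{vol}B/\operatorname{vol}E)^k\sup_E|\pi|$ for $E\subset B$ of Brudnyi and Ganzburg \cite{BG}. In (b), a union bound gives $|\tau-\tau_j|\ge\beta a$. For the other estimate distinguish $|\tau_j|\le2a$ and $|\tau_j|>2a$.
\end{proof}

\section{Derivation of the methods}\label{S3}
\subsection{Theoretical basics}
We begin with exact data. A small smooth patch of the graph then gives access to the barrier of its sheet at a generic point of the whole space, at a cost that does not depend on $n$.

\begin{proposition}\label{recover}
Let $q$ be a sheet of $h\in\{f,F\}$, of degree $k$. Let $B$ be a known ball on which $q(x,h(x))=0$ and $q_t(x,h(x))\ne0$, and let $\hat x$ be a random point with a density. Almost surely, $km+1$ exact oracle calls in $B$ determine the gradient and the Hessian of $\log|q|$ at $(\hat x,t)$ for every $t$ with $q(\hat x,t)\neq0$. The number $k$ need not be known.
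\end{proposition}
\begin{proof}
The function $h$ is analytic on $B$ by the implicit function theorem. The polynomial $q$ is irreducible over $\mathbb C$. Otherwise it would be a constant times a product of two conjugate factors, and its gradient would vanish at every real zero.

Draw $a$ uniformly from $B$, and put $b:=\hat x-a$ and $q^0(s,t):=q(a+sb,t)$. The complex hypersurface $\{q=0\}$ projects dominantly onto the $x$-space. By Bertini's theorem \cite[Theorem 3.3.1]{La}, the preimage of a general line is irreducible. So $q^0$ is almost surely a power of an irreducible polynomial, and the exponent is one because $q_t(a,h(a))\ne0$. Almost surely $q^0$ also has degree $k$.

Call the oracle at distinct points $a+s_jb\in B$, $j=0,1,\dots$, and put $t_j:=h(a+s_jb)$. By B\'ezout's theorem, a polynomial of degree at most $i$ that vanishes at $im+1$ of the points $(s_j,t_j)$ is divisible by $q^0$. For $i=1,2,\dots$ we look for a nonzero polynomial of degree at most $i$ vanishing at the first $im+1$ points. This linear problem is first solvable for $i=k$, and it yields $q^0$ up to a factor, which we absorb into $q$. Moreover, a polynomial of degree less than $k$ in $(s,t)$ is determined by its values at these $km+1$ points.

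Let $g=\nabla h$ and $G=\nabla^2h$. Differentiating $q(x,h(x))=0$ gives, on the graph,
\begin{align}
\nabla_xq&=-q_t\,g,\label{d1}\\
\nabla_x^2q&=-q_t\,G-g(\nabla_xq_t)^T-(\nabla_xq_t)g^T-q_{tt}\,gg^T.\label{d2}
\end{align}
On the plane $\{(a+sb,t)\}$, the functions $q_t$ and $q_{tt}$ are known from $q^0$. The entries of $\nabla_xq$ restrict to polynomials of degree less than $k$, whose values at the sample points are given by \eqref{d1}. Interpolation determines them on the whole plane, and differentiation in $t$ gives $\nabla_xq_t$. Then \eqref{d2} determines $\nabla_x^2q$ on the plane in the same way. Now set $s=1$.
\end{proof}

With inexact data we cannot interpolate, and we use the Hessians as a variable metric instead. Fix a level $\ell\in[-1,2]$ and put
\[h_1:=f-\ell+\delta,\qquad h_2:=F+\delta,\qquad h_3:=|\cdot|^2-1+\delta.\]
For $w=(w_0,w')\in\R\times\R^n$ with $w_0>0$, let $x(w):=w'/w_0$ and
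\[\varphi_i(w):=w_0h_i(x(w))\quad(i=1,2,3),\qquad\varphi_4(w):=9/8-w_0.\]
These functions are convex. We work in the set
\[K:=\{w:\ \varphi_i(w)\le1\text{ for }i=1,\dots,4\}.\]
Its points satisfy $w_0\ge1/8$ and $|x(w)|\le3$, and it contains $B((1/4,0),1/20)$. If $w\in K$ and $w_0\ge2/\delta$, then $x=x(w)$ satisfies $f(x)<\ell$, $F(x)<0$ and $|x|<1$. So our goal is to travel far in $K$.

The \emph{sheets of $K$} are $w_0-1/8$ and the nonconstant polynomials $w_0^{\deg q}q(x(w),1/w_0)$, where $q$ is a sheet of some $h_i$. They are irreducible and have degree at most $d$. Let $P$ be the product of the distinct ones, so that $\deg P\le\mu:=m+3$. By homogenization, $P$ has the real zero property at every interior point $c$ of $K$. It vanishes on the boundary of $K$.

Fix such a center $c$. Let $q$ be $P$ or a sheet of $K$. We define the real \emph{eigenvalues} of a direction $y$ by
\[q(c+sy)=q(c)\prod_{j=1}^{\deg q}(1-s\lambda_j^q(y)).\]
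Then $c+y\in K$ if and only if $\max_j\lambda^P_j(y)\le1$. Hence $N(y):=\max_j|\lambda^P_j(y)|$ is the norm with unit ball $(K-c)\cap(c-K)$. Since $q$ is squarefree, the discriminant
\[\Delta_q(y):=\prod_{i<j}(\lambda_i^q(y)-\lambda_j^q(y))^2\]
is a nonzero form of degree $D_q:=\deg q\,(\deg q-1)$. We measure the distance from multiple eigenvalues by
\[\omega_q(y):=\frac{|\Delta_q(y)|}{N(y)^{D_q}\max_{N\le1}|\Delta_q|}\in[0,1].\]
The algorithm will not have access to $P$ or $\omega_q$.

We call $y$ \emph{regular} if $N(y)\le2$, $\Delta_P(y)\neq0$, and $z:=c+y$ satisfies $z_0>0$ and $\varphi_i(z)=1$ for some $i$. Then exactly one sheet $q$ vanishes at $z$, and $1$ is the largest of the $\lambda_j^q(y)$ and is simple. If $i\le3$, the polynomial of $h_i$ has a nonzero gradient at the corresponding point of the graph. Its $t$-derivative is nonzero there, because $h_i$ is locally Lipschitz. So $h_i$ is analytic near $x(z)$.

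Let $\lambda(\tau)$ be the eigenvalue of $y+\tau v$ with $\lambda(0)=1$, and define $Q_y[v]:=\lambda'(0)^2+2\lambda''(0)$. Differentiating $\varphi_i(c+(y+\tau v)/\lambda(\tau))=1$ twice gives
\begin{equation}\label{Qy}
Q_y=ss^T+\frac2\alpha\,\Pi^T\nabla^2\varphi_i(z)\,\Pi,\qquad
\alpha:=\nabla\varphi_i(z)^Ty,\quad s:=\frac{\nabla\varphi_i(z)}\alpha,\quad\Pi:=I-ys^T.
\end{equation}
For $i\le3$ we have $\nabla^2\varphi_i(z)=z_0^{-1}E^T\nabla^2h_i(x(z))E$ with $E:=(-x(z),\,I)$. Thus the oracle provides an approximation of $Q_y$.

We want a sum of a few such forms to behave like $N^2$. The next two propositions deal with the two ways in which this can fail.

\begin{proposition}[Large curvature]\label{large}
Let $y$ be regular with sheet $q$, and let $N(v)=1$ and $\rho>0$. If $Q_y[v]\ge1+4/\rho$, then $\tau\mapsto\Delta_q(y+\tau v)$ has a complex zero with $|\tau|\le\rho$.
\end{proposition}
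\begin{proof}
Otherwise $\lambda$ is holomorphic on the closed disc of radius $\rho$. By Theorem \ref{facts}(c), $\lambda(\tau)$ is an eigenvalue of $Y+\tau V$ with $Y,V$ real symmetric and $|V|\le1$. Hence $|\lambda'(0)|\le1$ and $|\operatorname{Im}\lambda(\tau)|\le|\operatorname{Im}\tau|$. The Taylor coefficients of $\lambda$ are real, so
\[\frac{\rho^2}2\lambda''(0)=\frac1\pi\int_0^{2\pi}\operatorname{Im}\lambda(\rho e^{i\phi})\sin2\phi\,d\phi\le\frac\rho\pi\int_0^{2\pi}|\sin\phi\sin2\phi|\,d\phi=\frac{8\rho}{3\pi}<\rho.\]
This gives $Q_y[v]<1+4/\rho$.
\end{proof}

\begin{proposition}[Small curvature]\label{flat}
Let $\eta:=1/(2\mu+8)$ and let $y_1,\dots,y_k$ be regular. Suppose that $v_1,\dots,v_k$ satisfy, for every $j$ and a suitable choice of sign,
\[N(v_j)\le2,\qquad N(y_j\pm v_j)\le\eta,\qquad\sum_{i<j}Q_{y_i}[v_j]\le\eta^2.\]
Then $k\le16\mu^2$.
\end{proposition}
\begin{proof}
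Put $\|v\|_1:=\sum_j|\lambda_j^P(v)|$ and $\|v\|_2^2:=\sum_j\lambda_j^P(v)^2$. The first satisfies the triangle inequality by Theorem \ref{facts}(c) (cf.\ \cite{BGLS}). The second is a quadratic form.

Let $y$ be regular with sheet $q$, and let $v$ be arbitrary. Apply Theorem \ref{facts}(c) to $q$ and to $P/q$, and form block diagonal matrices $Y,V$. Let $u,u_2,u_3,\dots$ be orthonormal eigenvectors of the first block of $Y$, with eigenvalues $1,\lambda_2,\lambda_3,\dots$. Since $0<1-\lambda_l\le3$, second order perturbation theory gives
\[Q_y[v]=(u^TVu)^2+4\sum_{l\ge2}\frac{(u_l^TVu)^2}{1-\lambda_l}\ge|Vu|^2.\]
Let $V',Y'$ be the compressions of $V,Y$ to $u^\perp$, extended by zero, and write $\|\cdot\|_1$ also for the nuclear norm. Then $\|V-V'\|_1\le2|Vu|$ and $\|V'\pm Y\|_1=1+\|V'\pm Y'\|_1$. By convexity,
\[\tfrac12\bigl(\|v+y\|_1+\|v-y\|_1\bigr)\ge1+\|V'\|_1-2|Vu|\ge1+\|v\|_1-4\,Q_y[v]^{1/2}.\]
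Take independent random signs $\xi_j$. Apply the last inequality with $y=y_i$ and $v=\sum_{j>i}\xi_jv_j$, and replace $y_i$ by $\pm v_i$ at a cost of $\mu\eta$. Taking expectations and summing over $i$, we get
\[\mathbb E\Bigl\|\sum_j\xi_jv_j\Bigr\|_1\ge k(1-\mu\eta)-4\sum_i\Bigl(\sum_{j>i}Q_{y_i}[v_j]\Bigr)^{1/2}\ge k(1-\mu\eta)-4k\eta=\frac k2.\]
The left side is at most $\sqrt\mu\,(\sum_j\|v_j\|_2^2)^{1/2}\le2\mu\sqrt k$.
\end{proof}

\subsection{Presentation of the algorithms}
In the first algorithm the bundle consists of smooth patches. Each patch stands for a whole sheet, and the subproblem is the relaxation defined by the sheets found so far.

\begin{algorithm}[Exact oracle]\label{Alg1}\leavevmode
\begin{enumerate}\setcounter{enumi}{-1}
\item \emph{Initialization:} Choose $\beta\in(0,1)$, put $\varrho:=\frac{\delta}{3m^4}\bigl(\frac{\beta}{16nm}\bigr)^{m^2}$, and start with an empty bundle. An element $(h,\bar x)$ represents the sheet of $h$ over $B(\bar x,\varrho)$.
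\item \emph{Relaxation:} Let $\mathcal W$ consist of the $(x,t)$ with $|x|<1$, $|t|<2$, $(x,t)\in\Omega_q$ for the stored sheets of $f$, and $(x,-\delta)\in\Omega_q$ for the stored sheets of $F$. Its barrier is
\[\Phi:=-\log(1-|x|^2)-\log(4-t^2)-\sum_{\text{sheets of }f}\log|q(x,t)|-\sum_{\text{sheets of }F}\log|q(x,-\delta)|.\]
Compute $(x,t)$ by Proposition \ref{path}, starting from the open ball of radius $\sigma/4$ around $(0,3/2)$. Evaluate the derivatives by Proposition \ref{recover}.
\item \emph{Trial point:} Draw $v$ uniformly from $B(0,1)$ and put $\bar x:=(1-\delta/3)x+(\delta/3)v$.
\item \emph{Update:} If $f(\bar x)>t+\delta$, store $(f,\bar x)$ and go to 1. Otherwise, if $F(\bar x)\ge0$, store $(F,\bar x)$ and go to 1. Otherwise return $\bar x$.
\end{enumerate}
\end{algorithm}

The second algorithm uses the following parameters. Here $C_1,\dots,C_4$ are sufficiently large absolute constants, chosen in this order.
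\begin{center}
\begin{tabular}{l|l}
Parameter&Description\\\hline
$L=\log(4nm\theta/(\sigma\eps))$, $\ \kappa=e^{C_1L}$&Bound on the conditioning\\
$\beta_0=1/(C_2m^7L^3)$&Failure probability per zero\\
$S=1+\lceil\mu^2\log_2(4(n+1)\kappa^2/\beta_0)\rceil$&Maximal number of perturbation directions\\
$a=\eta/(8S)$, $\ \psi=(\beta_0a/8)^{d^2}$&Size and quality of the perturbations\\
$\Lambda=100\mu\sqrt\theta/\psi$, $\ \Gamma=32\mu\Lambda$&Short and long trial step\\
$J=\lceil C_3m^2L\Gamma^2/\eta^2\rceil$&Maximal number of consecutive null steps\\
$\zeta=e^{-C_4m^2L}$&Precision of the oracle
\end{tabular}
\end{center}

It calls two subroutines, which are given in Subsection \ref{LS}. The \emph{test} accepts a point if it appears to lie in $K$, and otherwise returns a cut. The \emph{line search} rescales a direction to $N\approx1$ and returns an approximation of the form \eqref{Qy} there.

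A metric that is too small in some direction is enlarged by a new Hessian. A metric that is too large contains a Hessian taken too close to a kink. In this case we discard the bundle and remember a direction that leads away from the kink.

\begin{algorithm}[Inexact oracle, fixed level $\ell$]\label{Alg2}\leavevmode
\begin{enumerate}\setcounter{enumi}{-1}
\item \emph{Initialization:} Put $c:=(1/4,0)$.
\item \emph{New center:} If $c_0\ge2/\delta$, return $x(c)$. Draw a direction uniformly from the unit ball of $\R^{n+1}$ and rescale it by the line search to $b$. Put $\mathcal D:=\{b\}$ and empty the bundle.
\item \emph{Metric:} Put $Q:=\kappa^{-2}I+\sum\widetilde Q$, where the sum runs over the bundle elements $(\hat y,\widetilde Q)$. Write $|s|_*:=(s^TQ^{-1}s)^{1/2}$, and put $r:=(1,0)$.
\item \emph{Search direction:} Put $v:=Q^{-1}r/|r|_*$. If both $c+\Lambda v$ and $c-\Lambda v$ are accepted, make a \emph{reset} as follows. Rescale $v$ to $\hat v$. Take the bundle element $(\hat y,\widetilde Q)$ with the largest $\widetilde Q[v]$, and add $\hat y+\tau\hat v$ to $\mathcal D$, with $\tau$ uniform in $[-a,a]$. Empty the bundle and go to 2.
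\item \emph{Serious step:} If $c+\Gamma v$ is accepted, replace $c$ by $c+\Gamma v/(2\mu)$ and go to 1. Otherwise let $s$ be the returned cut.
\item \emph{Null step:} If $|s|_*\le2/\eta$, replace $r$ by $r-(s^TQ^{-1}r/|s|_*^2)s$ and go to 3. After $J$ consecutive null steps, stop and report failure.
\item \emph{Extension:} Otherwise rescale $Q^{-1}s$ to $\hat v$. Apply the line search to $\hat v+\sum_{b\in\mathcal D}\tau_bb$, with independent $\tau_b$ uniform in $[-a,a]$. Add its result $(\hat y,\widetilde Q)$ to the bundle and go to 2.
\end{enumerate}
\end{algorithm}

\subsection{Presentation of the line search}\label{LS}
\begin{algorithm}[Test and line search]\label{Alg3}\leavevmode
\begin{enumerate}
\item \emph{Test of $w$:} Check $\varphi_4(w)\le1$, then $\varphi_3(w)\le1$, and then, by one oracle call, $\varphi_1(w)\le1$ and $\varphi_2(w)\le1$. Accept $w$ if all checks are passed. Otherwise let $i$ be the first failing index and $g$ the computed subgradient of $\varphi_i$ at $w$. Return the cut $s:=g/(1-\varphi_i(w)+g^T(w-c))$, evaluated with the oracle data.
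\item \emph{Line search for $y\neq0$:} Scale $y$ to $|y|=1$. Bisect $t\in[1/(2\kappa),2\kappa]$ according to whether both points $c\pm ty$ are accepted, until the interval is shorter than $\zeta$. Let $w$ be a rejected point belonging to the upper end, with failing index $i$. Return $\hat y:=w-c$ and the matrix $\widetilde Q$ given by \eqref{Qy}, with $\hat y$, $w$ and the oracle data in place of $y$, $z$ and the exact derivatives.
\end{enumerate}
\end{algorithm}

\section{Convergence}\label{S4}
\subsection{Convergence of the line search}
We call a quantity \emph{moderate} if its norm is at most $e^{O(m^2L)}$, and \emph{negligible} if it is $\zeta$ times a moderate quantity. The implied constants do not depend on $C_4$. Hence, for large $C_4$, negligible quantities are smaller than the reciprocal of any moderate one that occurs below. The numbers $\kappa,\theta,1/\psi,\Lambda,\Gamma,J$ are moderate.

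In this subsection we assume
\begin{equation}\label{cond}
B(c,1/\kappa)\subset K,\qquad10|c|\le\kappa.
\end{equation}
This will be verified in Lemma \ref{serious}. The bound $|x(w)|\le3$ on $K$ shows that $N(y)\le1$ implies $|y|\le10c_0$. Consequently,
\begin{equation}\label{equiv}
|y|/\kappa\le N(y)\le\kappa|y|.
\end{equation}
By the homogeneity of $\varphi_1,\varphi_2,\varphi_3$ and the form of $\varphi_4$, we also have $1-\varphi_i(c)\ge1/(2\kappa^2)$.

A polynomial of degree $D$ that is bounded by $M$ on $[-1,1]$ has coefficients at most $e^{O(D)}M$. Therefore, for $N(y)\le2$, $N(v)\le1$ and complex $|\tau|\le1$,
\begin{equation}\label{stab}
|\Delta_q(y+\tau v)-\Delta_q(y)|\le e^{O(D_q)}|\tau|\max_{N\le1}|\Delta_q|.
\end{equation}
We call $y$ \emph{safe} if $1/\omega_q(y)$ is moderate for $q=P$ and for every sheet. By \eqref{stab}, a negligible change of a safe $y$ with $1/2\le N(y)\le3/2$ changes each $\omega_q$ by at most a factor $2$.

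\begin{proposition}\label{line}\leavevmode
\begin{enumerate}
\item[(a)] Let $w$ be moderate. If $w$ is accepted, then $c+(w-c)/(1+\xi)\in K$ for a negligible $\xi\ge0$. If it is rejected, then the cut $s$ differs negligibly from a vector $s^\circ$ such that $(s^\circ)^Ty\le1$ for all $y\in K-c$, and $1-s^T(w-c)$ is at most a negligible number.
\item[(b)] The line search takes $O(m^2L)$ calls, and $N(\hat y)-1$ is negligible.
\item[(c)] If $\hat y$ is safe, then there is a regular $y$, with $y-\hat y$ negligible, such that $Q_y$ is moderate and $Q_y-\xi I\preceq\widetilde Q\preceq\theta Q_y+\xi I$ for a negligible $\xi$.
\end{enumerate}
\end{proposition}
\begin{proof}
The oracle is called only in $B(0,3)$, where $f$ and $F$ are $2$-Lipschitz. So the errors in the values and subgradients of $\varphi_i$ are negligible.

(a) The first claim follows from convexity along $[c,w]$ and the bound on $1-\varphi_i(c)$. Let $s^\circ$ be the cut formed with exact data. Its denominator $\alpha^\circ$ is at least $1-\varphi_i(c)$. The subgradient inequality shows that $(s^\circ)^Ty\le1$ on $K-c$, and $(s^\circ)^T(w-c)=1+(\varphi_i(w)-1)/\alpha^\circ$.

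(b) By (a) and \eqref{equiv}, the initial interval brackets a change of the test result. At the end, the rejected point $w$ lies within $\zeta$ of an accepted point, and the reflection of that point in $c$ is accepted as well. Now apply (a).

(c) By the last observation, $\varphi_i(w)-1$ is negligible. Put $z:=w/\varphi_i(w)$ if $i\le3$, and $z:=(1/8,w')$ if $i=4$. Then $\varphi_i(z)=1$, and $y:=z-c$ is regular by \eqref{stab}. For $i\le3$ we have $x(z)=x(w)$. Hence the Hessian of $h_i$ exists at the very point where it was requested.

By \eqref{stab}, $\Delta_q(y+\tau v)$ has no zero for $N(v)=1$ and $|\tau|\le e^{-O(m^2L)}$. So $Q_y$ is moderate by Proposition \ref{large}. For $i\le3$, the matrix $\nabla^2\varphi_i(z)$ annihilates $z$, and $\nabla\varphi_i(z)^Tz=1$. On $\nabla\varphi_i(z)^\perp$ its quadratic form is $\alpha Q_y/2$. Hence $\nabla^2\varphi_i(z)$ is moderate, and so are $\nabla^2h_i(x(z))$ and the oracle matrix $G$. Substituting $G$ for the Hessian in \eqref{Qy} gives the two inequalities. All other substitutions change $\widetilde Q$ negligibly.
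\end{proof}

\subsection{Global convergence}
\begin{theorem}\label{T1}
Let Assumption \ref{A} hold and let the oracle be exact. With probability at least $1-\beta$, Algorithm \ref{Alg1} returns a strictly feasible $\eps$-solution of \eqref{P} after
\[O\Bigl(k\,m^{5/2}\log\frac{m}{\sigma\eps}\Bigr)\]
oracle calls, where $k\le m$ is the total number of sheets of $f$ and $F$.
\end{theorem}
\begin{proof}
We first show that the stored balls are smooth patches. Let $p$ be the squarefree polynomial of $h\in\{f,F\}$. Every sheet depends on $t$, because it has real zeros but none above the graph. Hence the resultant $R(x)$ of $p$ and $p_t$ with respect to $t$ is a nonzero polynomial of degree at most $m^2$.

The trial point $\bar x$ is uniform in a ball $B_0$ of radius $\delta/3$. By Proposition \ref{poly}(a), the inequality
\[|R(\bar x)|>\Bigl(\frac{\beta}{16nm}\Bigr)^{m^2}\max_{B_0}|R|\]
fails with probability at most $\beta/(4m)$. The inclusion $B(\bar x,\varrho)\subset B_0$ fails with probability at most $3n\varrho/\delta\le\beta/(4m)$. If both hold, then the gradient bound of Proposition \ref{poly}(a) shows that $R$ has no zero in $B(\bar x,\varrho)$. On this ball $h(x)$ is then a simple zero of $p(x,\cdot)$, and by connectedness it belongs to one and the same sheet. With probability at least $1-\beta$ this is true for both functions in each of the first $m$ rounds. We assume this event.

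By convexity, $F\le-\sigma/2<-\delta$ on $B(0,\sigma/4)$. So $\mathcal W$ contains the starting ball. By Theorem \ref{facts}(b), $\Phi$ is a barrier with $\nu\le m+3$. One evaluation of its derivatives costs at most $\sum_q(m\deg q+1)\le m^2+m$ calls. Therefore one round costs $O(m^{5/2}\log(m/(\sigma\eps)))$ calls.

Next we show that each round except the last stores a new sheet. Let $q$ be a stored sheet of $f$. Since $(x,t)\in\Omega_q$ and $(v,1)\in\overline{\Omega}_q$, the point above $\bar x$ at height $(1-\delta/3)t+\delta/3\le t+\delta$ lies in $\Omega_q$. If $f(\bar x)>t+\delta$, then $(\bar x,f(\bar x))\in\Omega_q$ as well, and $q$ does not vanish there. For a stored sheet of $F$, the corresponding height is $-(1-\delta/3)\delta+\delta/3<0$, and the same argument applies if $F(\bar x)\ge0$. Thus there are at most $k+1$ rounds.

Finally, let $x^*$ solve \eqref{P}. At $(1-2\delta/\sigma)x^*$ we have $F\le-2\delta$ and $f\le f^*+4\delta/\sigma$. Hence $\inf_{\mathcal W}t\le f^*+4\delta/\sigma$. The returned point is strictly feasible and satisfies $f(\bar x)\le t+\delta\le f^*+4\delta/\sigma+2\delta\le f^*+\eps$.
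\end{proof}

We turn to Algorithm \ref{Alg2}. Let $q$ range over $P$ and the sheets of $K$, and put
\[\omega_q(\mathcal D):=\max_{b\in\mathcal D}\omega_q(b).\]
We call a random draw \emph{good} if the conclusion of Proposition \ref{poly}, with $\beta=\beta_0$, holds for the following polynomials.
\begin{itemize}
\item In step 1: every $\Delta_q$, using part (a).
\item In step 3: every $\tau\mapsto\Delta_q(\hat y+\tau\hat v)$, using part (b).
\item In step 6: every $\tau_b\mapsto\Delta_q(\hat v+\sum_{b'}\tau_{b'}b')$, using part (b). Here $b$ is an element attaining $\omega_q(\mathcal D)$, and the other $\tau_{b'}$ are fixed.
\end{itemize}
A draw is good with conditional probability $1-O(m^2\beta_0)$. In the next three lemmas we assume that all draws are good. The lemmas hold jointly by induction along the run.

\begin{lemma}[Resets and extensions]\label{resets}
At a center satisfying \eqref{cond} there are fewer than $S$ resets, and the bundle never has more than $16\mu^2$ elements. Every metric is moderate and satisfies
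\begin{equation}\label{metric}
\tfrac12\kappa^{-2}I+\sum_jQ_{y_j}\preceq Q,\qquad Q[v]\le2N(v)^2+\theta\sum_jQ_{y_j}[v],
\end{equation}
where the $y_j$ are the regular directions belonging to the bundle elements.
\end{lemma}
\begin{proof}
We maintain inductively that $|\mathcal D|\le S$ and $1/2\le N(b)\le2$ for $b\in\mathcal D$. By Proposition \ref{poly}(a) and \eqref{equiv}, the first direction satisfies
\begin{equation}\label{init}
\omega_q(b)\ge\bigl(\beta_0/(4(n+1)\kappa^2)\bigr)^{D_q}.
\end{equation}
Since $\log(1/(\beta_0a))=O(L)$, it is safe.

\emph{Extensions.} The perturbation in step 6 has $N$-norm at most $2aS=\eta/4$. As a polynomial in $\tau_b$, the discriminant has leading coefficient $\Delta_q(b)$. So a good draw gives $\omega_q(\hat y)\ge(\beta_0a/4)^{D_q}\omega_q(\mathcal D)$. Thus $\hat y$ is safe and Proposition \ref{line}(c) applies. Its regular direction $y$ satisfies $N(y\pm\hat v)\le\eta$ for one sign, and
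\begin{equation}\label{loss}
\omega_q(y)\ge\psi\,\omega_q(\mathcal D)\quad\text{for every sheet }q.
\end{equation}
Proposition \ref{line}(c) and \eqref{equiv} also give \eqref{metric}.

The vector $u:=Q^{-1}s/|s|_*$ has $Q[u]=1$ and $s^Tu=|s|_*>2/\eta$. Since $(s^\circ)^Tu\le N(u)$, we get $N(u)\ge1.9/\eta$, and hence $Q[\hat v]\le\eta^2$. By \eqref{metric}, the extensions made since the bundle was last empty satisfy the hypotheses of Proposition \ref{flat}. So there are at most $16\mu^2$ of them.

\emph{Resets.} In a reset we have $Q[v]=1$ and $N(v)\le2/\Lambda$. For $u:=v/N(v)$ this gives $Q[u]\ge\Lambda^2/4$, whereas $\kappa^{-2}|u|^2\le1$. So the bundle is not empty, and the selected element satisfies
\[\widetilde Q[u]\ge\frac{\Lambda^2/4-1}{16\mu^2}\ge\frac{150\,\theta}{\psi^2}.\]
Let $y$ be its regular direction and $q$ its sheet. Then $Q_y[u]\ge100/\psi^2$. By Proposition \ref{large}, the polynomial $\tau\mapsto\Delta_q(y+\tau\hat v)$ has a zero of modulus at most $\psi^2/10$.

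Let $\tau_j$ be the zeros of $\tau\mapsto\Delta_q(\hat y+\tau\hat v)$. Its coefficients differ from those of the previous polynomial by negligible multiples of $\max_{N\le1}|\Delta_q|$. Suppose that all $|\tau_j|>\psi^2/5$. Then on the disc $|\tau|\le\psi^2/10$ its modulus is at least $2^{-D_q}|\Delta_q(\hat y)|$. Since $\hat y$ is safe, this contradicts the zero just found. Hence some $|\tau_j|\le\psi^2/5$, and a good draw gives
\[\frac{|\Delta_q(\hat y+\tau\hat v)|}{|\Delta_q(\hat y)|}=\prod_j\frac{|\tau-\tau_j|}{|\tau_j|}\ge\Bigl(\frac{\beta_0}2\Bigr)^{D_q}\frac{10a}{\psi^2}.\]
The new direction $b=\hat y+\tau\hat v$ has $1/2\le N(b)\le2N(\hat y)$ and $N(b)\le2$. Using $\omega_q(\hat y)\ge\omega_q(y)/2$ and \eqref{loss}, we obtain
\[\omega_q(b)\ge\Bigl(\frac{\beta_0}4\Bigr)^{D_q}\frac{5a}{\psi^2}\,\omega_q(y)\ge\frac5\psi\,\omega_q(y)\ge5\,\omega_q(\mathcal D).\]
So each reset at least doubles $\omega_q(\mathcal D)$ for some sheet $q$. These numbers never decrease and are at most $1$. By \eqref{init} and $\sum_{\text{sheets}}D_q\le\mu^2$, there are at most $S-1$ resets.
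\end{proof}

\begin{lemma}[Serious steps]\label{serious}
There are $O(mL)$ serious steps. Every center lies in $K$, and \eqref{cond} holds at every center with $c_0<2/\delta$.
\end{lemma}
\begin{proof}
In step 4 no reset has occurred, so $N(v)\ge1/(2\Lambda)$. Since $c+\Gamma v$ is accepted, we have $c+\Gamma v/2\in K$. The step $y:=\Gamma v/(2\mu)$ therefore has all its eigenvalues at most $1/\mu$, while $N(y)\ge8$. So one eigenvalue is at most $-8$, and
\[P(c+y)/P(c)\ge9(1-1/\mu)^{\mu-1}\ge3.\]
With $c^1:=(1/4,0)$, the ball around $c^1$ gives $P(c)/P(c^1)\le(1+20|c-c^1|)^\mu$. As long as $c_0<2/\delta$, we have $|c|\le7/\delta$. This bounds the number $T$ of serious steps by $O(\mu\log(1/\delta))$.

Each step is a convex combination of $c$ and a point of $K$, with weight $1-1/\mu$ on $c$. So the center stays at distance at least $(1-1/\mu)^T/20=e^{-O(L)}$ from the boundary. The last constant does not depend on $C_1$, which proves \eqref{cond}.
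\end{proof}

\begin{lemma}[Null steps]\label{null}
If $\ell\ge f^*+\eps/2$, then the algorithm does not report failure.
\end{lemma}
\begin{proof}
Let $x^*$ solve \eqref{P}. At $\tilde x:=(1-\delta/\sigma)x^*$, all three $h_i$ are nonpositive. Hence $v^*:=(1,\tilde x)$ is a recession direction of $K$, and $(s^\circ)^Tv^*\le0$ for every exact cut.

In a null step we have $s^Tv\ge1/(2\Gamma)$, and so $1/(2\Gamma)\le|s|_*\le2/\eta$. The new aggregate $r^+$ therefore satisfies
\[|r^+|_*^2=|r|_*^2\Bigl(1-\frac{(s^Tv)^2}{|s|_*^2}\Bigr)\le|r|_*^2\Bigl(1-\frac{\eta^2}{16\Gamma^2}\Bigr).\]
Initially $|r|_*\le2\kappa$ and $r^Tv^*=1$. Each null step subtracts a positive multiple of $s$, with coefficient at most $4\kappa\Gamma$. Since $s-s^\circ$ is negligible, we keep $r^Tv^*\ge1/2$ during $J$ steps. Thus $|r|_*\ge Q[v^*]^{-1/2}/2\ge e^{-O(m^2L)}$. For large $C_3$ this contradicts the decrease over $J$ steps.
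\end{proof}

\begin{theorem}\label{T2}
Let Assumption \ref{A} hold, let $L=\log(4nm\theta/(\sigma\eps))$, and let a $(\theta,\zeta)$-oracle with $\zeta=e^{-C_4m^2L}$ and known $\theta$ be given. With probability at least $3/4$, bisection on $\ell$ with Algorithm \ref{Alg2} returns a strictly feasible $\eps$-solution of \eqref{P} after
\[\theta\,(mL)^{O(d^2)}\]
oracle calls.
\end{theorem}
\begin{proof}
Run Algorithm \ref{Alg2} for $\ell=2$. Then bisect $[-1,2]$, moving the upper end after a success and the lower end after a failure, until the length is at most $\eps/2$. If all draws are good, Lemma \ref{null} shows that the first run succeeds and that the lower end stays below $f^*+\eps/2$. The last successful run then returns a strictly feasible $\eps$-solution.

There are $O(L)$ runs with $O(mL)$ centers each. At each center there are $O(Sm^2)=O(m^4L)$ metrics, by Lemma \ref{resets}. So $O(m^5L^3)$ draws are made until termination or the first bad draw. The constant in this bound grows only logarithmically with $C_2$. For large $C_2$, all draws are therefore good with probability at least $3/4$.

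Each metric costs $O(J+m^2L)$ calls. Finally, $1/\psi=(mL)^{O(d^2)}$ gives $J=\theta(mL)^{O(d^2)}$.
\end{proof}

\subsection{Nonconvex problems \& lower bounds}
By Example \ref{ex}, the next result covers largest eigenvalues of arbitrary quadratic matrix functions, and in particular maxima of nonconvex quadratics. We use the improvement function with a proximal term, as is common in bundle methods.

\begin{corollary}\label{C}
Let $\rho>0$, let $f+\frac\rho2|\cdot|^2$ and $F+\frac\rho2|\cdot|^2$ be convex, and let $f+\rho|\cdot|^2$ and $F+\rho|\cdot|^2$ be rigid with degrees adding up to at most $m$. Let $F(x_1)<0$ and $f(x_1)-\inf_{F\le0}f\le\Delta$. Suppose that $f$ and $F$ are $L_0$-Lipschitz within distance $4\eps/\rho$ of $\{F\le0,\ f\le f(x_1)\}$, and that these constants are known. Given an exact oracle (with Clarke subgradients) and $\beta\in(0,1)$, one can find with probability at least $1-\beta$, using
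\[O\Bigl(m^{7/2}\Bigl(1+\frac{\rho\Delta}{\eps^2}\Bigr)\log\Bigl(m+\frac{L_0}\eps\Bigr)\Bigr)\]
calls, a point $x$ with $F(x)<0$ and the following property. There are $\hat x$ and $\lambda\in[0,1]$ with
\begin{gather*}
|\hat x-x|\le\frac\eps{2\rho},\qquad F(\hat x)\le0,\qquad(1-\lambda)|F(\hat x)|\le\frac{\eps^2}\rho,\\
\operatorname{dist}\bigl(0,\lambda\partial f(\hat x)+(1-\lambda)\partial F(\hat x)\bigr)\le\eps.
\end{gather*}
\end{corollary}
\begin{proof}
Put $H_k(x):=\max(f(x)-f(x_k),F(x))+\rho|x-x_k|^2$. This function is $\rho$-strongly convex, it is rigid of degree at most $m$, and $H_k(x_k)=0$. We answer calls for $H_k$ with the data of an active function. This gives the correct Hessian wherever only one of the distinct sheets of the two functions meets the graph, and Algorithm \ref{Alg1} needs it only there.

Apply Theorem \ref{T1}, after scaling and with the constraint function $-1$, to minimize $H_k$ over $B(x_k,\eps/\rho)$ to accuracy $\eps^2/(16\rho)$. Use the failure probability $\beta/(1+16\rho\Delta/\eps^2)$. If the resulting value is at most $-\eps^2/(16\rho)$, take the resulting point as $x_{k+1}$. It is strictly feasible and lowers $f$ by at least $\eps^2/(16\rho)$, so this happens at most $16\rho\Delta/\eps^2$ times.

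Otherwise return $x=x_k$. The minimizer $\hat x$ of $H_k$ on the ball satisfies
\[-\eps^2/(8\rho)\le H_k(\hat x)\le-\rho|\hat x-x_k|^2/2.\]
Hence $F(\hat x)\le0$ and $|\hat x-x_k|\le\eps/(2\rho)$, so $0\in\partial H_k(\hat x)$. This yields $\lambda$ and the distance bound. If $\lambda<1$, then $F(\hat x)=H_k(\hat x)-\rho|\hat x-x_k|^2\ge-\eps^2/\rho$.
\end{proof}

The last result shows the limits of Theorem \ref{T1}. Its first part transfers the bound of \cite{BHSW} to deterministic second order methods.

\begin{proposition}\label{LB}
Let $F\equiv-1$ and let the oracle be exact.
\begin{enumerate}
\item[(a)] Suppose that a deterministic algorithm finds an $\eps$-solution with $k\le n-2$ calls for every rigid $f$ of degree at most $4$ satisfying Assumption \ref{A}. Then $k$ values and gradients suffice to find an $\eps$-solution for every convex quadratic $\phi$ with $|\phi|\le1/2$ on $B(0,4)$.
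\item[(b)] Let $k\le n$ and $\eps<1/(4\sqrt k)$. A randomized algorithm that finds an $\eps$-solution with probability at least $1/2$ for every such $f$ of degree at most $k$ needs at least $(k-1)/\log_2(2k)$ calls in the worst case.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Answer the calls by $(\phi,\nabla\phi,0)$. Then choose a unit vector $v$ orthogonal to the $k$ query points and to a minimizer of $\phi$ on the unit ball. The function $f:=\phi+|v^Tx|/8$ is rigid of degree at most $4$. It has no Hessian at any query point, so the answers are admissible for it. Since $f\ge\phi$ and the optimal values agree, the output is an $\eps$-solution for $\phi$.

(b) Let $f:=\max_{i\le k}\xi_ix_i/4$ with independent random signs $\xi_i$. Then $f^*=-1/(4\sqrt k)$. An $\eps$-solution has $f<0$ and so reveals all signs. An oracle that reports the first active piece and the zero matrix has at most $2k$ possible answers to a given query. Thus $j$ calls succeed with probability at most $(2k)^j2^{-k}$.
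\end{proof}

\section{Conclusion}
For rigid problems, Hessians taken at smooth points reduce the global oracle complexity from almost linear in the dimension to polynomial in the degree. With exact data the dimension disappears altogether. With inexact data it enters only through its logarithm, provided that the sheets have bounded degree. Two questions remain open: whether the bound of Theorem \ref{T2} can be made polynomial in $d$, and what the correct exponent of $m$ is between $1$ and $7/2$.

\begin{thebibliography}{99}\small
\bibitem{BGLS} H.~H. Bauschke, O. G\"uler, A.~S. Lewis, H.~S. Sendov. Hyperbolic polynomials and convex analysis. \emph{Canad. J. Math.} 53, 2001.
\bibitem{BFV} A. Belloni, R.~M. Freund, S. Vempala. An efficient rescaled perceptron algorithm for conic systems. \emph{Math. Oper. Res.} 34, 2009.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
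\bibitem{BG} Yu.~A. Brudnyi, M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem{DDLPY} D. Davis, D. Drusvyatskiy, Y.~T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. arXiv:2112.06969.
\bibitem{DV} J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Math. Program.} 114, 2008.
\bibitem{FS1} H. Fendl, H. Schichl. A feasible second order bundle algorithm for nonsmooth, nonconvex optimization problems with inequality constraints: I. Derivation and convergence. arXiv:1506.07937.
\bibitem{FS2} H. Fendl, H. Schichl. A feasible second order bundle algorithm for nonsmooth nonconvex optimization problems with inequality constraints: II. Implementation and numerical results. arXiv:1506.08021.
\bibitem{Ga} L. G{\aa}rding. An inequality for hyperbolic polynomials. \emph{J. Math. Mech.} 8, 1959.
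\bibitem{GU1} B. Gebken, M. Ulbrich. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236.
\bibitem{GU2} B. Gebken, M. Ulbrich. Enclosing minima in nonsmooth optimization via trust regions of higher-order cutting-plane models. arXiv:2603.23261.
\bibitem{Gu} O. G\"uler. Hyperbolic polynomials and interior point methods for convex programming. \emph{Math. Oper. Res.} 22, 1997.
\bibitem{HV} J.~W. Helton, V. Vinnikov. Linear matrix inequality representation of sets. \emph{Comm. Pure Appl. Math.} 60, 2007.
\bibitem{JG} Z. Jia, B. Grimmer. First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points. arXiv:2212.00927.
\bibitem{KT} E. Kaltofen, B.~M. Trager. Computing with polynomials given by black boxes for their evaluations. \emph{J. Symbolic Comput.} 9, 1990.
\bibitem{KTu} M. Karimi, L. Tun\c{c}el. Efficient interior-point methods for hyperbolic programming via straight-line programs. arXiv:2602.23260.
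\bibitem{Ka} N. Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica} 4, 1984.
\bibitem{Ke} O.~D. Kellogg. On bounded polynomials in several variables. \emph{Math. Z.} 27, 1928.
\bibitem{La} R. Lazarsfeld. \emph{Positivity in Algebraic Geometry I}. Springer, 2004.
\bibitem{LPR} A.~S. Lewis, P.~A. Parrilo, M.~V. Ramana. The Lax conjecture is true. \emph{Proc. Amer. Math. Soc.} 133, 2005.
\bibitem{LW} A.~S. Lewis, C.~J.~S. Wylie. A simple Newton method for local nonsmooth optimization. arXiv:1907.11742.
\bibitem{LZ} Z. Lin, Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480.
\bibitem{LV} L. Luk\v{s}an, J. Vl\v{c}ek. A bundle-Newton method for nonsmooth unconstrained minimization. \emph{Math. Program.} 83, 1998.
\bibitem{MS} R. Mifflin, C. Sagastiz\'abal. A $\mathcal{VU}$-algorithm for convex minimization. \emph{Math. Program.} 104, 2005.
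\bibitem{NY} A.~S. Nemirovsky, D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Ne} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NA} D. Noll, P. Apkarian. Spectral bundle methods for non-convex maximum eigenvalue functions: second-order methods. \emph{Math. Program.} 104, 2005.
\bibitem{Re} J. Renegar. Accelerated first-order methods for hyperbolic programming. arXiv:1512.07569.
\end{thebibliography}

\end{document}
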